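\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{Pr}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{Round-Dependent Diffusion without Communication:\\
Constant Expected Deviation and Logarithmic Discrepancy\\ on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusion algorithms for indivisible loads in which a vertex sees only its own load, remembers nothing from earlier rounds, uses only private coins, and never sends more than it has. Shiraga (2018) obtained discrepancy $O(\sqrt{d\log N})$ in this setting on $d$-regular graphs with $N$ vertices.

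We show that the dependence on $d$ disappears if the sending rule may depend on the round number. On every connected $d$-regular graph, with only $O(\log d)$ additional rounds, our algorithm brings each vertex within expected distance $O(1)$ of the average load, with an exponential tail. The discrepancy is $O(\log N)$ with high probability, which improves the earlier bound whenever $d=\omega(\log N)$. In contrast, a class of round-independent Lipschitz rules containing Shiraga's cannot guarantee less than $\Omega(\min\{d,\sqrt{d\log N}\})$. On arbitrary connected graphs we obtain discrepancy $O(\log^2N)$, provided that global parameters are known, the average load is at least $C\sqrt{d_{\max}}\log^2N$, and the running time may grow by a factor $O(\log d_{\max})$.
\end{abstract}

\section{Introduction}
Suppose that $K$ indivisible loads lie on the vertices of a simple connected graph $G=(V,E)$ with $N\ge3$ vertices. In synchronous rounds the vertices pass loads to their neighbors. The aim is a configuration $x$ with small \emph{discrepancy} $\Disc(x)=\max_{u,v}|x(u)-x(v)|$. We consider diffusion algorithms that use \emph{no communication}: a vertex does not read the loads of its neighbors, shares no random bits with them, and does not know the average $m=K/N$. We write $\xin$ and $\xout$ for the first and last configurations, and put $D=\max\{1,\Disc(\xin)\}$.

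\subsection{Previous works}
\noindent\textbf{Continuous loads: }
Divisible loads can be balanced by repeatedly applying a lazy symmetric transition matrix $P$. If $\lambda$ is its second largest eigenvalue, the discrepancy is constant after
\[
T_0=\frac{\log(DN)}{1-\lambda}
\]
rounds. This is the usual benchmark for discrete algorithms.

\smallskip\noindent\textbf{Discrete loads: }
On $d$-regular graphs, Rabani, Sinclair and Wanka~\cite{RSW} proved that arbitrary rounding of the continuous flows gives discrepancy $O(d\log N/(1-\lambda))$ in $O(T_0)$ rounds. Sending the excess loads to random neighbors was analyzed by Berenbrink et al.~\cite{BCFFS} and by Sauerwald and Sun~\cite{SS}. Their bounds are at least linear in $d$. Berenbrink et al.~\cite{BKKMU} reached $O(d)$ deterministically in $O(T_0+\log^2N/(1-\lambda))$ rounds, and showed that $\Omega(d)$ is unavoidable for a fixed deterministic stateless rule.

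The closest work to ours is that of Shiraga~\cite{Shi}, who calls a diffusion algorithm \emph{natural} if it creates no negative load and uses no information from earlier rounds. His natural algorithm has discrepancy at most $18\sqrt{d\log N}$ with probability $1-2/N$ after $\log(4DN)/(1-\lambda)$ rounds. For $d\ge\log N$ we know of no better bound for algorithms without communication.

\smallskip\noindent\textbf{On arbitrary graphs: }
The lazy Metropolis matrix has $P_{u,v}=1/(2\max\{d_u,d_v\})$ on edges and the remaining mass on the diagonal. With this matrix, Algorithm~2 of~\cite{Shi} has discrepancy at most $18\sqrt{d_{\max}\log N}$ with probability $1-2/N$ at any given time $T\ge\log(4DN)/(1-\lambda)$ \cite[Theorem~1.2]{Shi}.

\subsection{Related works}
\noindent\textbf{Memory and negative loads: }
The algorithms of~\cite{FGS,ABS} store past rounding errors or simulate the continuous process, and may overdraw a vertex. Independent rounding on edges~\cite{SS} may also overdraw a vertex. The general bounds in these papers grow at least like $\sqrt d$.

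\smallskip\noindent\textbf{Matching algorithms: }
More can be achieved if neighbors coordinate. Balancing along random matchings gives constant discrepancy on regular graphs~\cite{SS}, and discrepancy $3$ on all graphs by a recent theorem of Berenbrink et al.~\cite{BEF}. These algorithms need both endpoints of an edge to agree on when it is used. Our vertices have no such agreement.

\subsection{This work}
\noindent\textbf{Motivation: }
The factor $\sqrt d$ has a simple cause. For some values of $m$, each neighbor of a vertex has to send it about half a load, and the $d$ rounding errors are independent. If $m$ were known, the vertices could keep about $m$ loads each and circulate only the small remainder. We ask whether this effect can be obtained when nobody knows $m$ and no two loads are ever compared.

\smallskip\noindent\textbf{Results: }
It can, if the rule changes during the last $O(\log d)$ rounds. Our algorithms keep no record of earlier rounds and create no negative load, but they read the \emph{round number}, which the algorithms of~\cite{Shi} do not. In particular they are not stateless in the stricter sense of~\cite{BKKMU}, where the rule is the same in all rounds. Proposition~\ref{prop:lower} shows that, among Lipschitz rules, this relaxation is needed.

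\subsubsection{Result on regular graphs}
Let $G$ be $d$-regular, let $A$ be its adjacency matrix divided by $d$, and let $P=(I+A)/2$. Given a real \emph{flux} $F\in[0,x]$, a vertex with $x$ loads executes $\textsc{Send}(F)$ as follows.
\begin{enumerate}
\item Round $\max\{\lfloor F\rfloor/d-1,0\}$ up or down at random, without bias, to an integer $b$. Send $b$ loads to every neighbor.
\item Send each of $n=\lfloor F\rfloor-db$ further loads to an independent uniformly random neighbor.
\item With probability $F-\lfloor F\rfloor$, send one more load to a uniformly random neighbor.
\end{enumerate}
At most $\lceil F\rceil\le x$ loads are sent.

The fluxes are built from eight fixed functions. Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right of this interval. For $\nu\in\{4,6\}$ and $\theta\in\{\pm1,\pm\frac12\}$ put
\[
\alpha(u)=\sum_{i\ge0}(-1)^i\bigl(\chi(u-4i)-\chi(u-4i-3)\bigr),\qquad
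g_{\nu,\theta}(u)=\int_0^u\bigl(\chi(\nu-s)+\theta\,\alpha(s-\nu)\bigr)\,ds .
\]
Each $g_{\nu,\theta}$ first rises with slope $1$ and then oscillates in a bounded range. List these \emph{profiles} in any order as $g_1,\dots,g_8$.

\smallskip\noindent\textbf{Definition of Algorithm \textsc{Wave}: }
Let $R=2^{48}$ and $k=1+\lfloor\log_Rd\rfloor$. Given an integer $T$, number the rounds $t=-T,\dots,8k$. In round $t$ a vertex with $x$ loads executes $\textsc{Send}(F_t(x))$, where
\[
F_t(x)=\begin{cases}
x/2 & \text{if } t<0,\\
x & \text{if } t=0,\\
H_t\,g_j(x/H_t),\quad H_t=d/R^{i}, & \text{if } t=8i+j,\ 0\le i<k,\ 1\le j\le8 .
\end{cases}
\]
The eight rounds with the same $i$ form a \emph{stage}. A vertex needs only $x$, $d$ and $t$.

\begin{theorem}[Regular graphs]\label{thm:reg}
There are absolute constants $C,c>0$ such that the following holds for every connected $d$-regular graph, every $\xin$ and every integer $T\ge T_0$. Algorithm \textsc{Wave} ends after at most $T+9+\frac16\log_2d$ rounds, and for all $w\in V$ and $r\ge0$,
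\[
\Pro\bigl[\,|\xout(w)-m|\ge r\,\bigr]\le e^{2-cr}.
\]
In particular, $\E|\xout(w)-m|\le C$ for every $w$, and
\[
\Pro\bigl[\Disc(\xout)\le C\log N\bigr]\ge1-\frac1N .
\]
\end{theorem}

Table~\ref{tab} compares this with earlier bounds. The discrepancy bound is an improvement for $d=\omega(\log N)$. For $d=N^{\Omega(1)}$ it replaces a polynomial in $N$ by a logarithm. The constants are very large, and we have not optimized them. If no bound on $T_0$ is available, one can run \textsc{Wave} repeatedly with $T=k,2k,4k,\dots$. Since the discrepancy never exceeds $K$, the theorem applies at the end of every run with $T\ge\log(KN)/(1-\lambda)$.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\hline
Reference & Discrepancy & Rounds & Additional resource\\
\hline
\cite{RSW} & $O(d\log N/(1-\lambda))$ & $O(T_0)$ & none\\
\cite{BKKMU} & $O(d)$ & $O(T_0+\log^2N/(1-\lambda))$ & none\\
\cite{SS} & $O(\sqrt{d\log N})$ & $O(T_0)$ & negative loads\\
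\cite{Shi} & $O(\sqrt{d\log N})$ & $O(T_0)$ & none\\
Theorem~\ref{thm:reg} & $O(\log N)$ & $O(T_0)$ & round number\\
\hline
\cite{BEF} & $3$ & $O(T_0)$ & agreed matchings\\
\hline
\end{tabular}
\caption{Bounds on $d$-regular graphs. The last column shows what is used besides the current load of a vertex and its private coins.}\label{tab}
\end{table}

\begin{proposition}[Round-independent rules]\label{prop:lower}
There are constants $c,d_0>0$ with the following property. On a $d$-regular graph with $d\ge d_0$, let all vertices apply one fixed rule to their own loads in every round, with independent coins. Suppose that a vertex with $x$ loads sends over each edge a number of loads with mean $F(x)/d$ and variance at most $4$, where $F$ is $1$-Lipschitz and $\sup F\ge d/2$. Then there is an integer $m$ such that, from every configuration with average $m$, at one of any two consecutive times the discrepancy exceeds $c\min\{d,\sqrt{d\log N}\}$ with probability at least $c/\sqrt N$.
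\end{proposition}

A rule with $\sup F<d/2$ removes fewer than $d/2$ loads per round from a vertex in expectation, so its running time cannot be logarithmic in $D$. The variance condition holds for \textsc{Send} and for Algorithm~1 of~\cite{Shi}. Thus, for $d\ge\log N$, the bound of~\cite{Shi} is tight for that algorithm.

\subsubsection{Result on arbitrary graphs}
Let $P$ now be the lazy Metropolis matrix. Put $\varepsilon=10^{-5}$ and $\tau=\lceil6\log N/(1-\lambda)\rceil$. Let $M$ be the least multiple of $8$ with $M\ge120\varepsilon^{-2}\log N$, and let $\gamma_0$ be the least power of two with $\gamma_0\ge\sqrt{d_{\max}}$. To \emph{release} a packet of loads is to move it, as a whole and independently of everything else, by one step of $P$. In each round a vertex with current load $x$ computes integers $h,j$ from
\[
x+M/2=Mh+j,\qquad 0\le j<M .
\]

\noindent\textbf{Definition of Algorithm \textsc{Relay}: }
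The algorithm starts with three preparatory phases.
\begin{itemize}
\item[(P1)] For $400\tau$ rounds, release $x\bmod M$ loads as one packet.
\item[(P2)] For $\tau$ rounds, release $x\bmod M$ single loads.
\item[(P3)] For $\lceil\log(4N(D+N+1))/(1-\lambda)\rceil$ rounds, run Algorithm~2 of~\cite{Shi} on the $\lfloor x/M\rfloor$ packets of size $M$.
\end{itemize}
Then it goes through $\gamma=\gamma_0,\gamma_0/2,\dots,1$. For each $\gamma$ it sets $B=\gamma M/8$ and executes one \emph{block} for each $s\in\{0,B/2,B,3B/2\}$. With $\phi(h)=\mathrm{dist}(h-s,2B\mathbb Z)$ and $\psi(h)=\lfloor\phi(h)/\gamma\rfloor$, a block consists of two phases.
\begin{itemize}
\item[(B1)] For $\tau$ rounds, release $j-\psi(h)$ single loads.
\item[(B2)] For $\tau$ rounds, release $j$ packets of $\gamma M+1$ loads each.
\end{itemize}
A vertex that cannot carry out an instruction sends nothing.

\begin{theorem}[Arbitrary graphs]\label{thm:gen}
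There is an absolute constant $C$ with the following property. Let $G$ be connected, let the vertices know $N,d_{\max},\lambda,D$ and the degrees of their neighbors, and suppose that $m\ge C\sqrt{d_{\max}}\log^2N$. Then \textsc{Relay} ends after $O(T_0+\log d_{\max}\log N/(1-\lambda))$ rounds, and
\[
\Pro\bigl[\Disc(\xout)\le C\log^2N\bigr]\ge1-O(1/N).
\]
\end{theorem}

This discrepancy is smaller than that of \cite[Theorem~1.2]{Shi} for $d_{\max}=\omega(\log^3N)$, at the cost of the stated hypotheses and the longer running time.

\subsubsection{Idea of the proof and technical contribution}
After the linear rounds of \textsc{Wave}, the deviations from $m$ have order up to $\sqrt d$, but their average over a neighborhood has order $1$. A flux of slope $1$ near $m$ replaces each deviation by this average. If the flux is $O(H)$, it adds fresh noise of order only $\sqrt H$. No bounded flux has slope $1$ at every possible $m$, so we try eight fluxes in turn. One of them has the right slope. Others have negative slopes and unbalance the loads, but the linearization of a whole stage does not expand the Euclidean norm. We can therefore decrease $H$ geometrically.

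The main difficulty is the curvature of the fluxes. It produces a bias of constant order in each round, which later rounds could amplify by a power of $d$. We prove that the mean square of the noise is nearly the same in all neighborhoods (Lemma~\ref{lem:key}). This makes the leading bias cancel. On irregular graphs we do not have this uniformity. There, \textsc{Relay} uses the residues modulo $M$ to simulate a round on the complete graph.

Writing the error as a sum of linearly propagated rounding errors goes back to~\cite{RSW}. Our treatment of the linear rounds follows the martingale and Dirichlet form argument of~\cite{Shi}, which builds on~\cite{SS}. Alternating positive and negative diffusion steps is known from Taubin's linear smoothing filter~\cite{Tau}. Reducing random fluctuations by moving ever fewer loads is familiar from parallel allocation with a known average, see~\cite{LPY}.

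\section{Continuous diffusion with varying slopes}\label{sec:cont}
In this section and the next, $G$ is $d$-regular and $L=I-A$. The matrix $L$ is symmetric with spectrum in $[0,2]$. We write $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms and $e_w$ for a unit coordinate vector. Functions, including squares, act on vectors entrywise. The letter $C$ denotes absolute constants, which may depend on the fixed number $R$.

\begin{lemma}[The profiles]\label{lem:prof}
The following statements hold.
\begin{itemize}
\item[(a)] $0\le g_j(u)\le\min\{u,9\}$ for $u\ge0$. On $\mathbb R$ we have $|g_j'|\le1$ and $|g_j''|\le3/2$, and $g_j''$ is $6$-Lipschitz.
\item[(b)] For every $u\ge0$ there is a $j$ with $g_j'(u)=1$.
\item[(c)] $\bigl|\prod_{j=1}^8(1-g_j'(u)\mu)\bigr|\le1$ for all $u\ge0$ and $\mu\in[0,2]$.
\end{itemize}
\end{lemma}
\begin{proof}
The slope $g_{\nu,\theta}'(u)$ is $\chi(\nu-u)$ for $u\le\nu$ and $\theta\alpha(u-\nu)$ for $u\ge\nu$. The function $\alpha$ consists of bumps of alternating sign on the intervals $[4i,4i+4]$. Each bump has area $3$, and has height $1$ on $[4i+1,4i+3]$. Hence $g_{\nu,\theta}$ increases from $0$ to $\nu-\frac12$ on $[0,\nu]$, and afterwards stays within $3$ of that value. Since $\chi'$ is bounded by $3/2$ and is $6$-Lipschitz, (a) follows.

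For $u\le5$ we have $g_{6,\theta}'(u)=1$. On $[5,7]+4\mathbb Z_{\ge0}$ one of $g'_{4,\pm1}$ equals $1$, and on $[7,9]+4\mathbb Z_{\ge0}$ one of $g'_{6,\pm1}$ does. This gives (b).

For (c), consider the four factors with a given $\nu$. If $u\le\nu$, each lies in $[-1,1]$. Otherwise their product is $(1-r)(1-r/4)$ with $r=\alpha(u-\nu)^2\mu^2\in[0,4]$, and this lies in $[-9/16,1]$.
\end{proof}

Put $a_t=F_t'(m)$, so that $a_0=1$ and $|a_t|\le1$. The linearization of round $t$ at the balanced configuration is
\[
W_t=I-a_tL=(1-a_t)I+a_tA .
\]
For $1\le t\le8k+1$ and $-1\le s<t$, let $\pi_{s,t}(\mu)=\prod_{s<j<t}(1-a_j\mu)$ and $\kappa_{s,t}=\pi_{s,t}(1)$.

\begin{lemma}[Products of rounds]\label{lem:prod}
We have $|\kappa_{s,t}|\le C$, and $\kappa_{s,t}=0$ if $s=-1$ or $t-s\ge16$. For every $w\in V$,
\[
\bigl|(\pi_{s,t}(L)-\kappa_{s,t}I)e_w\bigr|_2\le C/\sqrt d .
\]
\end{lemma}
\begin{proof}
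Since $I-L=A$ and $|Ae_w|_2=d^{-1/2}$, the last claim follows once the polynomial $(\pi_{s,t}(\mu)-\pi_{s,t}(1))/(1-\mu)$ is bounded by $C$ on $[0,2]$. Each factor of $\pi_{s,t}$ has absolute value at most $3$ there.

If $s=-1$, round $0$ contributes a factor $1-\mu$. If $s\ge0$ and $t-s\ge16$, the product contains a full stage, which contributes such a factor by Lemma~\ref{lem:prof}(b). In both cases $\kappa_{s,t}=0$. After this factor is removed, there remain full stages and at most $21$ other factors. By Lemma~\ref{lem:prof}(c) their product is at most $3^{21}$ in absolute value. In all other cases $\pi_{s,t}$ has at most $14$ factors, so it and its derivative are bounded by $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}
Let $x_t$ be the configuration before round $t$, and let $y_t=x_t-m\one$. Thus $\xin=x_{-T}$ and $\xout=x_{8k+1}$. Put $H_t=d$ for $t\le0$ and $H_{8k+1}=d/R^k<1$. The sequence $H_t$ is nonincreasing, and
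\begin{equation}\label{eq:H}
H_s\le R^2H_t\quad(0\le t-s\le15),\qquad\qquad \sum_{j\ge t}H_j\le17H_t\quad(t\ge0).
\end{equation}
For a real random variable let $\|X\|_p=(\E|X|^p)^{1/p}$. For a random vector let $\|X\|_p=\max_v\|X(v)\|_p$. By Minkowski's inequality, $A$, $L$ and $W_t$ increase this norm by factors of at most $1$, $2$ and $3$, respectively.

\subsection{Key properties of the sending procedure}
We call the loads in steps 2 and 3 of \textsc{Send} \emph{free}. The load of step 3 may stay where it is. In each round we first reveal the numbers $b$ at all vertices, and then the destinations of the free loads one at a time. If the $i$th free load starts at $u_i$ and ends at $v_i$, let $\zeta_i$ be $e_{v_i}$ minus its conditional expectation. Let $\xi_t$ be the sum of the $\zeta_i$ of round $t$.

\begin{observation}[One round]\label{obs}
In $\textsc{Send}(F)$ we have $0\le n\le\min\{F,2d-1\}$ and $\E n=\min\{\lfloor F\rfloor,d\}$. Hence a vertex has at most $10H_t$ free loads in round $t$. Moreover,
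\begin{equation}\label{eq:step}
x_{t+1}=x_t-LF_t(x_t)+\xi_t .
\end{equation}
If the vector $c$ is determined before $v_i$ is revealed, then
\begin{equation}\label{eq:inc}
|\ip c{\zeta_i}|\le2|c|_\infty,\qquad
\E\bigl[\ip c{\zeta_i}^2\mid\text{past}\bigr]\le\frac1d\sum_{v\sim u_i}(c(v)-c(u_i))^2 .
\end{equation}
\end{observation}
\begin{proof}
The statements on $n$ follow from the definition of $b$, and $F_t\le9H_t$ for $t\ge1$. Whatever the value of $b$, the expected flow over an edge is $b+n/d+(F-\lfloor F\rfloor)/d=F/d$. This gives \eqref{eq:step}. For \eqref{eq:inc}, bound the variance of $c(v_i)$ by its second moment about $c(u_i)$.
\end{proof}

\begin{lemma}[Linear functions of the noise]\label{lem:lin}
For deterministic vectors $c_s,c$ and $p\ge2$,
\begin{align}
\Bigl\|\sum_s\ip{c_s}{\xi_s}\Bigr\|_p&\le C\Bigl(p\sum_sH_s\ip{c_s}{Lc_s}\Bigr)^{1/2}+Cp\max_s|c_s|_\infty,\label{eq:lin}\\
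\|\ip c{y_0}\|_p&\le C(\sqrt{dp}+p)\,|c|_2 .\label{eq:y0}
\end{align}
The bound \eqref{eq:lin} also holds for the largest absolute partial sum over the free loads.
\end{lemma}
\begin{proof}
We have $\frac1d\sum_u\sum_{v\sim u}(c(v)-c(u))^2=2\ip c{Lc}$. So \eqref{eq:lin} follows from Observation~\ref{obs} and Theorem~\ref{thm:BR} in the appendix.

By \eqref{eq:step}, $y_0=P^Ty_{-T}+\sum_{j=0}^{T-1}P^j\xi_{-1-j}$. The first term satisfies $|P^Ty_{-T}|_2\le\lambda^T\sqrt N D\le1$. Since $\sum_{j\ge0}\mu(1-\mu/2)^{2j}\le2$ for $\mu\in[0,2]$, we have $\sum_j\ip{P^jc}{LP^jc}\le2|c|_2^2$. Also $|P^jc|_\infty\le|c|_2$. Now \eqref{eq:lin} gives \eqref{eq:y0}.
\end{proof}

\subsection{Framework of the proof}
For $1\le t\le8k$ put $\beta_t=F_t''(m)/2$ and $\Phi_t(y)=F_t(m+y)-F_t(m)-a_ty$. Lemma~\ref{lem:prof}(a) gives, for all real $y$,
\begin{equation}\label{eq:taylor}
|\beta_t|\le\frac1{H_t},\qquad
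|\Phi_t'(y)|\le2\min\Bigl\{1,\frac{|y|}{H_t}\Bigr\},\qquad
|\Phi_t(y)-\beta_ty^2|\le\frac{|y|^3}{H_t^2}.
\end{equation}
As $L\one=0$, equation \eqref{eq:step} becomes $y_1=W_0y_0+\xi_0$ and
\[
y_{t+1}=W_ty_t+\xi_t-L\Phi_t(y_t)\qquad(t\ge1).
\]

Let $\sigma_t=\min\{F_t(m),d\}\le9H_t$. We define a linear approximation $\ell_t$, its local part $z_t$, a deterministic number $\omega_t$ that approximates the variance of $z_t(v)$, and a local correction $q_t$ for the curvature:
\begin{align*}
\ell_0&=y_0,& \ell_{t+1}&=W_t\ell_t+\xi_t,\\
z_0&=0,& z_{t+1}&=(1-a_t)z_t+\xi_t,\\
\omega_0&=0,& \omega_{t+1}&=(1-a_t)^2\omega_t+\sigma_t,\\
q_1&=0,& q_{t+1}&=(1-a_t)q_t-\beta_tf_t,\qquad\text{where } f_t=z_t^2-\omega_t\one .
\end{align*}
For $t\ge1$ put $\eta_t=\ell_t-z_t$ and $\rho_t=y_t-\ell_t-q_t$, so that
\begin{equation}\label{eq:dec}
y_t=z_t+\eta_t+q_t+\rho_t .
\end{equation}
Then $\rho_1=0$. Using $W_tq_t-q_{t+1}=a_tAq_t+\beta_tf_t$ and $Lz_t^2=f_t-Af_t$, we get
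\begin{equation}\label{eq:rho}
\rho_{t+1}=W_t\rho_t+a_tAq_t+\beta_tAf_t-L\bigl(\Phi_t(y_t)-\beta_tz_t^2\bigr).
\end{equation}

\begin{lemma}[The first three terms]\label{lem:three}
For $1\le t\le8k+1$ and $p\ge2$ we have $\|z_t\|_p\le C(\sqrt{H_tp}+p)$ and $\|\eta_t\|_p\le Cp$. If $t=1$ or $p\le H_{t-1}$, then also $\|q_t\|_{2p}\le Cp$.
\end{lemma}
\begin{proof}
Solving the recursions gives
\begin{equation}\label{eq:solve}
z_t=\sum_{s=0}^{t-1}\kappa_{s,t}\xi_s,\qquad
\omega_t=\sum_{s=0}^{t-1}\kappa_{s,t}^2\sigma_s,\qquad
q_t=-\sum_{s=1}^{t-1}\kappa_{s,t}\beta_sf_s .
\end{equation}
By Lemma~\ref{lem:prod}, only the terms with $t-s\le15$ contribute. The bound on $z_t$ therefore follows from \eqref{eq:H} and \eqref{eq:lin}, and likewise $\omega_t\le CH_t$. If $p\le H_s$, then $\|f_s\|_{2p}\le\|z_s\|_{4p}^2+\omega_s\le CH_sp$. This gives the bound on $q_t$. Finally,
\[
\eta_t(w)=\ip{\pi_{-1,t}(L)e_w}{y_0}+\sum_{s=0}^{t-1}\ip{(\pi_{s,t}(L)-\kappa_{s,t}I)e_w}{\xi_s}.
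\]
By Lemma~\ref{lem:prod}, all coefficient vectors have Euclidean norm at most $C/\sqrt d$. Since $\sum_{s\ge0}H_s\le17d$, Lemma~\ref{lem:lin} yields $\|\eta_t\|_p\le Cp$.
\end{proof}

To control $\rho_t$ we need the mean square of $z_t$ to evolve in nearly the same way in every neighborhood.

\begin{lemma}[Mean square over a neighborhood]\label{lem:key}
For $0\le t\le8k$ let $\Delta_t=Az_{t+1}^2-(1-a_t)^2Az_t^2-\sigma_t\one$. If $2\le p\le H_t$, then
\[
\|\Delta_t\|_p\le Cp\sqrt{H_t}+\|y_t\|_p .
\]
\end{lemma}

We first deduce the theorem, and prove the lemma in the next subsection.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Fix $p\ge2$. Let $\Lambda\ge1$ be a constant to be chosen below. Until it is chosen, no constant $C$ depends on it. Let $t^*$ be the least $t\ge1$ with $H_t<\Lambda p$. It exists because $H_{8k+1}<1$. We show by induction that
\begin{equation}\label{eq:claim}
\|\rho_t\|_p\le p\qquad(1\le t\le t^*).
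\end{equation}

Let $1\le t<t^*$ and assume \eqref{eq:claim} up to time $t$. For $0\le j\le t$ we have $H_j\ge p$, and so $\|y_j\|_p\le C\sqrt{H_jp}$ by \eqref{eq:y0}, \eqref{eq:dec} and Lemma~\ref{lem:three}. Lemma~\ref{lem:key} then gives $\|\Delta_j\|_p\le Cp\sqrt{H_j}$. Note that $Af_j=\sum_{s=0}^{j-1}\kappa_{s,j}^2\Delta_s$. By Lemma~\ref{lem:prod}, \eqref{eq:H} and \eqref{eq:solve}, for $1\le j\le t$,
\[
\|\beta_jAf_j\|_p+\|Aq_j\|_p\le Cp/\sqrt{H_j}.
\]
Next compare $\Phi_j$ at the points $y_j$, $y_j-\rho_j$ and $z_j$. By \eqref{eq:taylor}, entrywise,
\[
|\Phi_j(y_j)-\beta_jz_j^2|\le2|\rho_j|+\frac{2\,(|z_j|+|\eta_j+q_j|)\,|\eta_j+q_j|}{H_j}+\frac{|z_j|^3}{H_j^2}.
\]
By H\"older's inequality and Lemma~\ref{lem:three}, the last two terms have norm at most $Cp^{3/2}/\sqrt{H_j}$. Substituting into \eqref{eq:rho}, we find an absolute constant $C_*\ge1$ with
\[
\|\rho_{j+1}\|_p\le7\|\rho_j\|_p+C_*p^{3/2}H_j^{-1/2}\qquad(1\le j\le t).
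\]
The factor $7=3+2\cdot2$ does not depend on $R$. Since $R=8^{16}$ and $H_j\ge H_tR^{\lfloor(t-j)/8\rfloor}$, we have $H_j^{-1/2}\le8^{7-(t-j)}H_t^{-1/2}$. Therefore
\[
\|\rho_{t+1}\|_p\le8^7C_*\,p^{3/2}H_t^{-1/2}\sum_{i\ge0}(7/8)^i\le8^8C_*\,p/\sqrt\Lambda .
\]
The choice $\Lambda=(8^8C_*)^2$ completes the induction.

Since $H_{t^*}<\Lambda p$, Lemma~\ref{lem:three} and \eqref{eq:claim} give $\|y_{t^*}\|_p\le Cp$. The remaining rounds move few loads. Indeed,
\[
y_{8k+1}-y_{t^*}=\sum_{t=t^*}^{8k}\bigl(\xi_t-LF_t(x_t)\bigr),
\]
where $|LF_t(x_t)|_\infty\le9H_t$ and $\sum_{t\ge t^*}H_t\le17\Lambda p$. By \eqref{eq:lin} the right side has norm at most $Cp$. Thus
\[
\|\xout(w)-m\|_p\le Cp\qquad\text{for all } w\in V \text{ and } p\ge2 .
\]
Markov's inequality with $p=r/(eC)$ bounds the tail by $e^{-r/(eC)}$ if this $p$ is at least $2$. Otherwise $e^{2-r/(eC)}\ge1$. This proves the tail bound. The other claims follow by integration and by a union bound over $w$. The number of rounds is $T+8k+1\le T+9+\frac16\log_2d$.
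\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Write $H=H_t$, so that $p\le H\le d$, and fix $w\in V$. Let $\zeta_1,\zeta_2,\dots$ be the increments of round $t$, and put $S_i=(1-a_t)z_t+\zeta_1+\dots+\zeta_i$. The last $S_i$ is $z_{t+1}$. Expanding the squares one increment at a time gives
\begin{equation}\label{eq:split}
\Delta_t(w)=\sum_i\ip{c_i}{\zeta_i}+\frac1d\sum_{v\sim w}(Z_v-\sigma_t),
\end{equation}
where $Z_v=\sum_i\zeta_i(v)^2$, and $c_i(v)$ equals $2S_{i-1}(v)/d$ for $v\sim w$ and $0$ otherwise.

\smallskip\noindent\textbf{The first sum.}
This is a martingale. Put $\bar c(v)=\max_i|c_i(v)|$. Lemmas~\ref{lem:lin} and~\ref{lem:three} give $\|\max_i|S_i(v)|\|_p\le C\sqrt{Hp}$. As $\bar c$ has at most $d$ nonzero entries, Minkowski's inequality with exponent $p/2$ yields
\[
\bigl\||\bar c|_2\bigr\|_p\le C\sqrt{Hp/d}.
\]
By \eqref{eq:inc}, each increment is at most $2|\bar c|_2$ in absolute value, and the conditional variances add up to at most
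\[
10H\sum_u\frac2d\sum_{v\sim u}\bigl(\bar c(v)^2+\bar c(u)^2\bigr)=40H|\bar c|_2^2 .
\]
Theorem~\ref{thm:BR} allows these bounds to be random. It shows that the first sum has norm at most $C(\sqrt{Hp}+p)\sqrt{Hp/d}\le Cp\sqrt H$.

\smallskip\noindent\textbf{The second sum.}
Let $n(u)$ be the number of loads that $u$ sends in step 2. Given $x_t$ and all the numbers $b$, the terms of $Z_v$ are independent and lie in $[0,1]$. A load sent in step 2 contributes $\frac1d(1-\frac1d)$ in expectation if it starts at a neighbor of $v$, and nothing otherwise. The loads of step 3 together contribute at most $5/4$ in expectation. Since $n<2d$, the conditional mean of $Z_v$ is within $2$ of $(An)(v)\le10H$. Theorem~\ref{thm:BR} gives
\[
\|Z_v-(An)(v)\|_p\le C\sqrt{Hp}.
\]
Given $x_t$ alone, the $n(u)$ are independent and lie in $[0,10H]$. By the same theorem, $(An)(v)$ differs from its conditional mean by at most $C(H\sqrt{p/d}+Hp/d)\le C\sqrt{Hp}$ in norm. Finally, $\E[n(u)\mid x_t]=\min\{\lfloor F_t(x_t(u))\rfloor,d\}$ is within $1+|y_t(u)|$ of $\sigma_t$, because $F_t$ is $1$-Lipschitz. Hence
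\[
\|Z_v-\sigma_t\|_p\le C\sqrt{Hp}+\|y_t\|_p .
\]
Inserting both estimates into \eqref{eq:split} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}
We may assume that $N$ is large. The choice of $\tau$ gives $|P^\tau_{u,v}-1/N|\le\lambda^\tau\le N^{-6}$. A unit vector orthogonal to $\one$ has two entries that differ by at least $N^{-1/2}$. Applying Cauchy--Schwarz along a path between them shows that $1-\lambda\ge1/(2N^3)$. Hence $\tau\le N^4$. A bar denotes the average over $V$, and $a\pm b$ denotes a number in $[a-b,a+b]$.

\begin{lemma}[Independent walkers]\label{lem:walk}
Let $n_v\le M$ walkers start at each vertex $v$ and make $\tau$ independent steps of $P$. With probability at least $1-2N^{-5}$, no vertex ever holds more than $\max_vn_v+\varepsilon M$ walkers, and every vertex ends with $\bar n\pm\varepsilon M$ walkers.
\end{lemma}
\begin{proof}
Each occupation number is a sum of independent indicators. As $P$ is doubly stochastic, its mean is at most $\max_vn_v$. At time $\tau$ its mean is $\bar n\pm MN^{-5}$. By the Chernoff bound, it deviates from its mean by $\varepsilon M/2$ with probability at most $2e^{-\varepsilon^2M/12}\le2N^{-10}$. Take a union bound over vertices and times.
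\end{proof}

Call a configuration \emph{ready} if $M/2\le\bar j\le5M/8$ and $M/2-\varepsilon M\le j_v\le5M/8+\varepsilon M$ for all $v$.

\begin{lemma}[Preparation]\label{lem:prep}
With probability $1-O(1/N)$, the configuration after {\rm(P3)} is ready and satisfies $\Disc(h)\le18\sqrt{d_{\max}\log N}$.
\end{lemma}
\begin{proof}
During (P1), the number $n$ of vertices with a nonzero residue modulo $M$ cannot increase. At the start of an epoch of $\tau$ rounds, put an independent walker on each such vertex. Let each packet follow the lowest-numbered walker at its vertex. Then every nonzero residue is always at the position of a walker. If $n\ge N/10$, the expected number of positions occupied at the end of the epoch is at most
\[
N(1-e^{-n/N})+O(1)\le n-N/300+O(1).
\]
By the bounded differences inequality, $n$ drops by at least $N/400$ with probability $1-e^{-\Omega(N)}$. So after $400$ epochs $n\le N/10$, and the mean residue is at most $M/10$.

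In (P2) the released loads are independent walkers, except that $M$ of them stop for good whenever they gather at a vertex. By Lemma~\ref{lem:walk}, all residues end up at most $M/10+\varepsilon M\le M/8$. The configuration is then ready and $h=\lfloor x/M\rfloor$. Phase (P3) does not change residues.

During (P1) and (P2) the numbers $\lfloor x(v)/M\rfloor$ only increase, by at most $N$ in total. Their discrepancy before (P3) is thus at most $D+N+1$, and \cite[Theorem~1.2]{Shi} applies in the form quoted in the introduction.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
Suppose that $m\ge4\gamma M^2$ and that a block starts in a ready configuration with $\Disc(h)\le B$. With probability at least $1-4N^{-5}$ it ends in a ready configuration with the same $\bar h$, and each $h_v$ is replaced by
\[
h_v-\phi(h_v)+c\pm24\varepsilon B ,
\]
where $c$ does not depend on $v$.
\end{lemma}
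\begin{proof}
Let $h_v,j_v$ be the values at the start, and note that $0\le\psi\le M/8$. In (B1), regard $n_v=j_v-\psi(h_v)\ge0$ loads at $v$ as walkers. As long as $v$ holds $n<7M/8$ walkers, it computes $h=h_v$ and $j=n+\psi(h_v)$, so it releases exactly its walkers. By Lemma~\ref{lem:walk} this remains true throughout (B1), and the phase ends with
\[
j_v'=\psi(h_v)+\bar n\pm\varepsilon M,\qquad j'_v\le3M/4+2\varepsilon M .
\]
The average of the $j_v'$ is still $\bar j$.

In (B2), regard the $j_v'$ packets at $v$ as walkers. As long as $v$ holds $n<M$ of them, it computes $j=n$ and $h=h_v+\gamma(n-j_v')$. So it again releases exactly its walkers. By Lemma~\ref{lem:walk} this remains true throughout (B2), and the phase ends with $j_v''=\bar j\pm\varepsilon M$. In both phases the number of loads at $v$ that are not part of a walker is constant, and is at least
\[
m-M(B+1)-M-M(\gamma M+1)\ge m-4\gamma M^2\ge0 .
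\]
Hence every instruction can be carried out.

The final configuration is ready, and $\bar j$ and $\bar h$ are unchanged. The new value of $h_v$ is
\[
h_v+\gamma(j_v''-j_v')=h_v-\gamma\psi(h_v)+\gamma(\bar j-\bar n)\pm2\varepsilon\gamma M .
\]
It remains to note that $|\gamma\psi-\phi|\le\gamma\le\varepsilon\gamma M$ and $\gamma M=8B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For large $C$ the hypothesis gives $m\ge4\gamma_0M^2$. We claim that the four blocks for a given $\gamma$ turn $\Disc(h)\le B/64$ into $\Disc(h)\le B/128$. By Lemma~\ref{lem:prep}, the first inequality holds for $\gamma=\gamma_0$.

The map $h\mapsto h-\phi(h)$ is $2$-Lipschitz. By Lemma~\ref{lem:block}, a block turns discrepancy $\delta$ into at most $2\delta+48\varepsilon B$. So before each of the four blocks, $\Disc(h)\le B/8+7\cdot48\varepsilon B\le B/4$. For one of the four shifts there is an integer $i$ with $\bar h-s-2Bi\in[B/4,3B/4]$. At the start of that block all $h_v-s-2Bi$ lie in $[0,B]$, and therefore $h_v-\phi(h_v)=s+2Bi$ for all $v$. This block leaves discrepancy at most $48\varepsilon B$. At most three blocks follow, and they leave at most $15\cdot48\varepsilon B\le B/128$. This proves the claim.

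After $\gamma=1$ we have $\Disc(h)\le M/1024$, and so $\Disc(\xout)\le M^2=O(\log^2N)$. There are $O(\log d_{\max})$ blocks of $2\tau$ rounds each, which gives the stated running time and failure probability.
\end{proof}

\section{Lower bound for round-independent rules}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Since $F(0)=0$ and $F$ is $1$-Lipschitz, there is an integer $m$ with $|F(m)-d/2|\le1$. Put $r=c\min\{d,\sqrt{d\log N}\}$ with $c\le1/8$. If $\Pro[\Disc(x_t)>r]\ge1/2$, we are done. Otherwise condition on any $x_t$ with $\Disc(x_t)\le r$, and fix a vertex $w$.

The numbers $Y_u$ of loads sent to $w$ by its neighbors $u$ are independent of each other and of what $w$ sends. They satisfy $1/4\le\E Y_u\le3/4$ and $\E Y_u^2\le5$. Hence $\Pro[Y_u=0]\ge1/4$. Values above $40$ contribute at most $1/8$ to $\E Y_u$, so $\Pro[Y_u=i]\ge10^{-4}$ for some $i\in\{1,\dots,40\}$. At least $d/40$ neighbors share the same $i$. For each of them we can generate $Y_u$ so that, with probability $2\cdot10^{-4}$, it is chosen from $\{0,i\}$ by a fair coin. If $d_0$ is large, then with probability at least $1/2$ there are at least $n=\lceil10^{-6}d\rceil$ such coins.

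Fix all randomness except $n$ of these coins. Then $x_{t+1}(w)$ is a constant plus $iX$, where $X$ is binomial with parameters $n$ and $1/2$. By the symmetry of $X$ and the standard lower bound on the binomial tail,
\[
\Pro\bigl[|x_{t+1}(w)-m|>r\bigr]\ge\Pro[X>n/2+r]\ge c'e^{-C'r^2/n}\ge c'/\sqrt N .
\]
Here $c',C'$ are absolute constants, and $c$ is small enough that $r\le n/10$ and $C'r^2/n\le\frac12\log N$. The average load is $m$, so this event implies $\Disc(x_{t+1})>r$. Removing the conditioning gives $\Pro[\Disc(x_{t+1})>r]\ge c'/(4\sqrt N)$.
\end{proof}

The proposition says nothing about round-independent rules that are not Lipschitz. We also do not know whether $O(\log N)$ is optimal for round-dependent rules, or whether Theorem~\ref{thm:reg} extends to irregular graphs.

\appendix
\section{Concentration inequality}
We use the following form of the Burkholder--Rosenthal inequality. For real martingales it is due to Hitczenko.

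\begin{theorem}[{\cite[Theorem~4.1, inequality (4.2)]{Pin}}]\label{thm:BR}
There is an absolute constant $C$ such that, for every real martingale difference sequence $(\delta_i)$ with filtration $(\mathcal F_i)$ and every $p\ge2$,
\[
\Bigl\|\max_j\Bigl|\sum_{i\le j}\delta_i\Bigr|\Bigr\|_p
\le C\sqrt p\,\Bigl\|\Bigl(\sum_i\E[\delta_i^2\mid\mathcal F_{i-1}]\Bigr)^{1/2}\Bigr\|_p
+Cp\,\bigl\|\max_i|\delta_i|\bigr\|_p .
\]
\end{theorem}

\end{document}
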